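# Metric-Free Individual Fairness Across Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning with a fairness auditor, similar individuals are protected only if they arrive in the same round. We determine how well the same feedback can protect individuals from different rounds. Batches of $k$ individuals are drawn i.i.d. for $T$ rounds, the similarity function is unknown and arbitrary, and the auditor names at most one unfairly treated pair in the current batch. We count *exceptions*: the fewest decisions that must be set aside so that every remaining pair, over the whole history, is treated fairly.

For every VC class, we give a learner with average regret $\delta$ under which, apart from $\tilde O(T/\delta)$ exceptions, nobody is treated worse than a similar predecessor. This bound depends only polylogarithmically on the batch size. For $\delta\gtrsim\max\{1/T,(kT)^{-1/3}\}$, the optimal number of exceptions is $\tilde\Theta(T\min\{1/\delta,\sqrt k\})$. If individuals may also compare themselves with their successors, it is $\tilde\Theta(T\sqrt k+k)$. Our main learner deploys policies that are not mixtures of hypotheses, and we prove that this is necessary.

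## 1 Introduction

Individual fairness (Dwork et al., 2012) asks that any two similar people receive similar treatment. Its main practical obstacle is that the similarity metric is rarely available. Gillen et al. (2018) proposed replacing the metric with an auditor who recognizes unfair decisions. Bechavod, Jung and Wu (2020) showed that a very weak auditor suffices. Their auditor names one offending pair per round, and her notion of similarity needs no structure.

These guarantees concern people who arrive together. A lender can accept an applicant today, reject an identical applicant tomorrow, and never be charged with unfairness. Over $T$ rounds, only about a $1/T$ fraction of the pairs is constrained. Generalization bounds for random pairs do not close this gap. A policy that is unfair on only a $1/N$ fraction of pairs can leave a constant fraction of $N$ people with a valid grievance.

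Comparisons across rounds have been studied when the metric is known (Gupta and Kamble, 2019). There the learner can make uniformly low decisions while it collects labels, and then raise them in a way that it knows to be fair. This fails when the metric is unknown, because the auditor never objects to uniform decisions. To discover a constraint, the learner must favor some people over others, and each favorable decision becomes a precedent for later arrivals.

We show that both difficulties can be overcome at once, and we determine the cost. Our auditor is that of Bechavod, Jung and Wu. In particular, she never compares individuals from different rounds.

### 1.1 Overview of Model and Results

A total of $N=kT$ individuals arrive i.i.d. in $T$ batches. Following Gupta and Kamble, *fairness in hindsight* forbids treating someone worse than a similar individual from the same or an earlier round. *Fairness across time* covers later rounds as well. The learner must have regret at most $\delta N$ against the best fair mixture of hypotheses from a VC class. The formal statement of our results is Theorem 2.3.

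- **Fairness in hindsight without a metric.** The optimal number of exceptions is $\tilde\Theta(T\min\{1/\delta,\sqrt k\})$. At fixed accuracy, this is polylogarithmically many exceptions per batch of $k$. The algorithm tests unknown constraints without ever rising substantially above the policy it will finally adopt, so its experiments can stand as precedents.

- **Fairness across time.** The optimal number of exceptions is $\tilde\Theta(T\sqrt k+k)$. With batches of size $N^{2/3}$, regret and exceptions are both $\tilde O(N^{2/3})$, and no batch size gives a smaller exponent for the exceptions.

- **Limits of the existing approach.** For $k\le T^2$, a learner that deploys only mixtures of hypotheses needs $\Omega(T\sqrt k)$ exceptions even in hindsight. For $k=O(1)$, every learner has linear regret or linearly many exceptions. All the lower bounds hold for similarity functions that satisfy the triangle inequality.

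Our results are information-theoretic. We do not claim computational efficiency.

### 1.2 Related Work

**Learning from an auditor.** The closest work is Bechavod, Jung and Wu (2020). We use their protocol, and their idea of treating a complaint as a linear constraint on policies. They bound regret and the number of unfair rounds under adversarial arrivals. Under i.i.d. arrivals they also obtain fairness on most pairs, in the sense of Rothblum and Yona (2018). Bechavod and Roth (2023) add one-sided label feedback, and Bechavod (2024) improves the rates and treats panels of auditors. None of these works constrains decisions made in different rounds. Their learners deploy mixtures of hypotheses, the kind of policy covered by our $\Omega(T\sqrt k)$ bound. Ilvento (2019) learns the metric itself from richer queries.

**Fairness over time.** Gupta and Kamble (2019) introduced the two temporal notions for a known metric. They showed that exact fairness across time generally forces linear regret, while fairness in hindsight does not. Salem, Gupta and Kamble (2021) optimize monotonically over a known fairness polyhedron. Heidari and Krause (2018) impose a known constraint within a sliding window. Xue et al. (2026) obtain minimax rates under a within-period Lipschitz constraint, and list constraints across time as a future direction.

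**Techniques.** Vertex covers of violation graphs, and the birthday argument in Lemma 3.1, come from property testing (Fischer et al., 2002; Jha and Raskhodnikova, 2013). We use sparse approximation of mixtures (Schapire et al., 1998; Jung et al., 2019) and weighted majority (Littlestone and Warmuth, 1994). Identity (2) below is the translation submodularity of discrete convex analysis (Murota, 2003), which also explains why ascending auctions do not overshoot. Averaging the iterates of a map, in place of finding a fixed point, appears in Zhang et al. (2024).

## 2 Model and Preliminaries

Let $\mathcal F$ be a class of functions $\mathcal X\to\{0,1\}$ that contains a constant function and has VC dimension at most $v$. A *policy* is any function $\pi:\mathcal X\to[0,1]$. It is *proper* if it belongs to the set $\Delta\mathcal F$ of mixtures of hypotheses. Write
$$\nabla\pi(x,x')=\pi(x)-\pi(x'),\qquad \mathrm{err}(\pi)=\mathbb E_{(x,y)\sim\mathcal D}|\pi(x)-y|.$$
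Labels are binary, so $\mathrm{err}$ is affine on policies. The similarity function $d:\mathcal X^2\to\mathbb R_{\ge0}$ is symmetric and otherwise arbitrary. The learner knows neither $\mathcal D$ nor $d$. We make the usual measurability assumptions.

### 2.1 Online Classification with an Auditor

Fix $k\ge2$ and $0<\epsilon\le\alpha\le1$, and put $N=kT$. A policy $\pi$ has a *violation* on $(x,x')$ if $\nabla\pi(x,x')>d(x,x')+\alpha$. In each round $t=1,\dots,T$:

1. The learner deploys a policy $\pi^t$.
2. A batch of $k$ labeled individuals is drawn i.i.d. from $\mathcal D$ and revealed. Each individual $x$ receives the decision $\pi^t(x)$.
3. If $\pi^t$ has a violation inside the batch, the auditor reports one such ordered pair, called a *complaint*. Her choice may depend arbitrarily on the history.

Let $\mathrm{OPT}$ be the infimum of $\mathrm{err}(\pi)$ over $\pi\in\Delta\mathcal F$ satisfying $\nabla\pi\le d+\alpha-\epsilon$ on all pairs. The regret is
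$$\mathrm{Regret}=k\,\mathbb E\sum_{t=1}^T\big(\mathrm{err}(\pi^t)-\mathrm{OPT}\big).$$

### 2.2 Fairness Across Rounds

**Definition 2.1 (Exceptions).** An arrival $x'$ of round $t$ has a *grievance* against an arrival $x$ of round $s$ if
$$\pi^s(x)-\pi^t(x')>d(x,x')+\alpha+\epsilon .$$
The grievances form a graph on the $N$ arrivals. Let $\mathrm{Exc}_{\rm all}$ be the size of its smallest vertex cover. Define $\mathrm{Exc}_{\rm hind}$ in the same way, using only grievances with $s\le t$.

Once the exceptions are removed, every remaining comparison is fair. The learner is not required to identify the exceptions. The slack $\epsilon$ plays the same role as in the benchmark of Bechavod (2024) and in the generalization bound of Bechavod, Jung and Wu (2020).

**Remark 2.2.** Some assumption on arrivals is needed. Suppose $\mathcal X$ is a single point, $d=0$ and $\mathcal F=\{0,1\}$. Sublinear regret on the all-ones label sequence forces almost all of the first $N/4$ decisions to be near $1$. If the remaining labels are $0$, sublinear regret forces the remaining decisions to average at most $1/3+o(1)$. For $\alpha+\epsilon<1/2$, this gives $\Omega(N)$ exceptions in hindsight.

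Let $M_{\rm hind}(\delta)$ be the infimum of those $M$ for which every class of VC dimension at most $v$ has a learner with $\mathrm{Regret}\le\delta N$ and $\mathbb E\,\mathrm{Exc}_{\rm hind}\le M$, for all $\mathcal D$, $d$ and auditors. Define $M_{\rm all}(\delta)$ likewise. Define $M^{\rm prop}_{\rm hind}(\delta)$ by restricting the learner to proper policies. The notations $\tilde O$ and $\tilde\Theta$ hide factors polynomial in $v$, $1/\epsilon$ and $\log N$.

**Theorem 2.3 (Main theorem).** There are an absolute constant $\delta_0>0$ and a quantity $K=\mathrm{poly}(v,1/\epsilon,\log N)$ with the following property. If $v\ge2$, $\alpha+\epsilon\le1/20$ and $K\max\{1/T,N^{-1/3}\}\le\delta\le\delta_0$, then
$$M_{\rm hind}(\delta)=\tilde\Theta\big(T\min\{1/\delta,\sqrt k\}\big),\qquad M_{\rm all}(\delta)=\tilde\Theta\big(T\sqrt k+k\big).$$
If also $k\le T^2$, then $M^{\rm prop}_{\rm hind}(\delta)=\tilde\Theta(T\sqrt k)$. On the wider range $K\max\{1/T,N^{-1/2}\}\le\delta\le\delta_0$,
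$$M_{\rm all}(\delta)=\tilde\Theta\big(T\sqrt k+k+\delta^{-2}\big).$$

The conditions on $v$ and $\alpha+\epsilon$ are used only in the lower bounds.

## 3 From Audited Batches to the Whole Population

Both of our algorithms take an integer $\tau\le T/3$ and explore for at most $3\tau$ rounds. We assume throughout Sections 3 and 4 that $\tau$ exceeds a sufficiently large polynomial in $v$, $1/\epsilon$ and $\log N$. Events of probability $O(1/N)$ contribute only $O(1)$ to the regret and to the expected number of exceptions.

### 3.1 Generalization for Individuals

A batch contains about $k^2$ pairs. They are dependent, but for bounding a vertex cover they are as useful as independent ones.

**Lemma 3.1.** Let $H$ be a symmetric relation on $\mathcal X$. Suppose that $k$ i.i.d. individuals contain a related pair with probability at most $\beta<1/8$. Then the smallest vertex cover of the graph that $H$ induces on $N$ i.i.d. individuals has expected size at most $32\beta T^2+4$.

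*Proof.* Let $\mu$ be the size of a maximum matching in this graph, and let $m=\lfloor8\beta T^2\rfloor+1\le T^2$. Suppose $\mu\ge m$, and fix $m$ disjoint edges. A uniformly random set of $k$ vertices contains a given one of these edges with probability
$$p=\frac{k(k-1)}{N(N-1)}\in\Big[\frac1{2T^2},\frac1{T^2}\Big].$$
It contains two given ones with probability at most $p^2$. By inclusion–exclusion, it contains at least one with probability at least $mp-(mp)^2/2\ge m/(4T^2)$.

Unconditionally, the random set is an i.i.d. batch. Hence $\Pr[\mu\ge m]\le4\beta T^2/m<1/2$, and $\mu$ has a median of at most $8\beta T^2$.

Let $\mu_i$ be the matching number after deleting vertex $i$. Then $\mu-\mu_i\in\{0,1\}$, and this difference is nonzero for at most $2\mu$ vertices. The Efron–Stein inequality gives
$$\mathrm{Var}\,\mu\le\mathbb E\sum_i(\mu-\mu_i)^2\le2\,\mathbb E\mu .$$
The mean is within one standard deviation of any median. So
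$$\mathbb E\mu\le8\beta T^2+\sqrt{2\,\mathbb E\mu}\le8\beta T^2+\tfrac12\mathbb E\mu+1 .$$
The endpoints of a maximum matching form a vertex cover, which gives the claim. ∎

### 3.2 A Finite Set of Comparators

**Lemma 3.2.** From the first $\tau$ batches, the learner can construct a set $\mathcal C\subseteq\Delta\mathcal F$ with $\log|\mathcal C|=\tilde O(1)$, and a number $B=\tilde O(1)$, such that the following holds with probability at least $1-2/N$. There are $c^*\in\mathcal C$ and $Z\subseteq\mathcal X$ for which:

1. $\mathrm{err}(c^*)\le\mathrm{OPT}+\tilde O(1/(k\tau))$;
2. $\nabla c^*(x,x')\le d(x,x')+\alpha-\epsilon/2$ for all $x,x'\notin Z$;
3. at most $B$ arrivals of rounds $\tau+1,\dots,3\tau$ lie in $Z$.

*Proof.* Choose one representative hypothesis for each labeling that $\mathcal F$ induces on the sample. By Sauer's lemma there are at most $(N+1)^v$ representatives. Let $\mathcal C$ consist of all averages of $s=\lceil32\epsilon^{-2}\ln N\rceil$ of them, with repetition allowed.

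With probability $1-1/N$, any two hypotheses that agree on the sample differ on mass at most $\nu=O(v\log N/(k\tau))$. This is the net theorem for VC classes (Blumer et al., 1989), applied to disagreement sets.

Take a benchmark policy $\pi^*$ with error at most $\mathrm{OPT}+1/N$. Let $c'$ be the average of $s$ independent draws from $\pi^*$, and let $Z'=\{x:|c'(x)-\pi^*(x)|>\epsilon/4\}$. By Hoeffding's inequality, the expected mass of $Z'$ is at most $N^{-2}$. Some outcome therefore satisfies
$$\mathrm{err}(c')+N\Pr[Z']\le\mathrm{OPT}+2/N .$$
In particular, $\Pr[Z']\le2/N$.

Obtain $c^*$ by replacing each hypothesis in $c'$ by its representative. Let $Z=Z'\cup\{x:c^*(x)\ne c'(x)\}$. The error increases by at most $\nu$, and $\Pr[Z]\le s\nu+2/N$. This gives the first two properties. The set $Z$ is independent of later arrivals, and the expected count in the third property is $\tilde O(1)$. A Chernoff bound completes the proof. ∎

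### 3.3 Probing with One Complaint per Round

A policy that has passed a test can still have rare violations, and later policies built from it can inherit them. The auditor could report only these inherited violations and conceal the rest. To handle this, the learner keeps a *ledger* of accepted policies. A complaint $(x,x')$ against $\pi$ is *new* if
$$\nabla\pi(x,x')>\nabla\phi(x,x')\quad\text{for every }\phi\text{ in the ledger}.$$
The learner can check this without knowing $d$.

Fix
$$J=\lceil4/\epsilon\rceil,\qquad \eta=1/J,\qquad I=2J^2,\qquad\gamma=\epsilon/I^2 .$$

> **Algorithm 1: Probe.** The input is a list of at most $|\mathcal C|$ candidate policies and a scale $\lambda\ge1$. Give each candidate weight $1$, and repeat the following *trial*.
>
> 1. Let $q$ be the weighted average of the candidates. Deploy $q/\lambda$ until a new complaint arrives or $L$ rounds have passed.
> 2. If no new complaint arrived, return $q$.
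> 3. Otherwise, halve the weight of each candidate $e$ with $\nabla e\ge\nabla q-\gamma$ on the reported pair. If the total weight is now below $2^{-B}$, return *fail*.

**Lemma 3.3.** A call to Probe makes at most $1+4(B+\log_2|\mathcal C|)/\gamma$ trials. Suppose the call runs within rounds $\tau+1,\dots,3\tau$ and the event of Lemma 3.2 holds. If some fixed candidate $e^*$ satisfies $\nabla e^*<\nabla q-\gamma$ on every new complaint with both endpoints outside $Z$, then the call does not fail.

*Proof.* Let $\rho$ be the fraction of the weight that is halved in a trial. On the reported pair, $\nabla q\le\rho+(1-\rho)(\nabla q-\gamma)$. Since $\nabla q>0$, this gives $\rho\ge\gamma/2$. The total weight therefore shrinks by a factor of $1-\gamma/4$ or better, which bounds the number of trials.

The weight of $e^*$ is halved only in rounds that contain a member of $Z$. It thus stays at least $2^{-B}$. ∎

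Each of our algorithms calls Probe $\tilde O(1)$ times. We can therefore choose $L$ so that all probes together take at most $\tau$ rounds and $1/L=\tilde O(1/\tau)$. A policy $q/\lambda$ will be added to the ledger only if it has passed a trial against the current ledger.

**Lemma 3.4.** With probability at least $1-1/N$, the following holds throughout the run. When the ledger has $m$ entries, the probability that a fresh batch contains a violation of at least one entry is at most $2m\ln N/L$.

*Proof.* Consider a trial of a policy $\pi$. Let $p$ be the probability that a fresh batch contains a violation of $\pi$ but no violation of any ledger entry. In such a batch the auditor must complain. Her pair satisfies $\nabla\pi>d+\alpha\ge\nabla\phi$ for every entry $\phi$, so the complaint is new.

Conditioned on the past, the trial is therefore passed with probability at most $e^{-pL}$. There are at most $N$ trials. By a union bound, with probability $1-1/N$ every passed trial has $p\le2\ln N/L$. Adding $\pi$ to the ledger raises the probability in the statement by exactly $p$. ∎

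### 3.4 Fairness Across Time

**Theorem 3.5.** There is a proper learner with
$$\mathrm{Regret}=\tilde O\big(k+N/\sqrt{k\tau}\big),\qquad \mathbb E\,\mathrm{Exc}_{\rm all}\le3k\tau+\tilde O(T^2/\tau).$$

*Proof.* In each of the first $2\tau$ rounds, deploy an empirical risk minimizer over $\mathcal F$ for the data seen so far. Its expected excess error on $n$ examples is $\tilde O(n^{-1/2})$, so these rounds contribute regret $\tilde O(k+\sqrt{k\tau})$.

Build $\mathcal C$ from the first $\tau$ batches. Let $\widehat{\mathrm{err}}$ be the empirical error on the next $\tau$ batches. With probability $1-1/N$, it is accurate to within $\xi=\tilde O(1/\sqrt{k\tau})$ on $\mathcal C$, and hence on the convex hull of $\mathcal C$. Let $u$ minimize $\widehat{\mathrm{err}}$ over $\mathcal C$.

Put $\kappa=\epsilon/4$ and $\sigma_r=(1+\kappa)^r/N$. For $r=0,1,\dots$, call Probe with scale $1$, an empty ledger, and candidates
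$$\big\{(1-\kappa)c+\kappa u\;:\;c\in\mathcal C,\ \widehat{\mathrm{err}}(c)\le\widehat{\mathrm{err}}(u)+\sigma_r\big\}.$$
At the first success, add the returned policy to the ledger and deploy it in all remaining rounds. If a call with $\sigma_r\ge1$ fails, deploy $u$ instead.

Let $r^*=O(\epsilon^{-1}\log N)$ be the first index at which $c^*$ is included. On a complaint outside $Z$, its candidate $e^*$ satisfies
$$\nabla e^*\le d+\alpha-\epsilon/2+\kappa<\nabla q-\gamma .$$
By Lemma 3.3, the search stops by index $r^*$.

For $r\le r^*$, the definition of $r^*$ gives $(1-\kappa)\sigma_r\le\widehat{\mathrm{err}}(c^*)-\widehat{\mathrm{err}}(u)+1/N$. So every policy deployed after round $2\tau$ has error at most $\mathrm{err}(c^*)+2\xi+1/N$. This proves the regret bound.

Set aside the at most $3k\tau$ arrivals up to the end of the last probe. The rest are i.i.d. and are scored by the single ledger entry. Lemmas 3.4 and 3.1 bound the further exceptions by $\tilde O(T^2/\tau)$. ∎

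## 4 Achieving Fairness in Hindsight

Theorem 3.5 sets aside everyone who arrives during exploration. The next theorem removes that term from the exceptions.

**Theorem 4.1.** There is a learner with
$$\mathrm{Regret}\le3k\tau+\tilde O\big(N/\sqrt{k\tau}\big),\qquad\mathbb E\,\mathrm{Exc}_{\rm hind}=\tilde O(T^2/\tau).$$

### 4.1 An Exchange Identity

For functions $a\le b$, let $\mathrm{clip}(f;a,b)=\min\{b,\max\{a,f\}\}$, taken pointwise. On any pair, both $\nabla\max\{f,g\}$ and $\nabla\min\{f,g\}$ are at most $\max\{\nabla f,\nabla g\}$. Hence, for constants $r\le r'$,
$$\nabla\,\mathrm{clip}(f;\,g+r,\,g+r')\le\max\{\nabla f,\nabla g\}.\tag{1}$$
For a constant $w\ge0$, we also have
$$c+q-\mathrm{clip}(q;\,c-w,\,c)=\mathrm{clip}(c;\,q,\,q+w).\tag{2}$$
Indeed, both sides equal $q$ where $c<q$, equal $q+w$ where $c>q+w$, and equal $c$ elsewhere.

**High-Level Proof Idea.** The learner maintains a window $[b,b+w]$ that will contain its final policy. The width falls from $1$ to $0$ in steps of $\eta$, and the floor $b$ only rises. All experiments stay within $\eta$ of the floor, so no precedent is undercut by more than $2\eta$.

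The danger is that a narrower window excludes every accurate fair policy. By (2), the error added by moving a comparator $c$ into $[q,q+w]$ equals the error saved by moving $q$ into $[c-w,c]$. By (1), both moves preserve fairness. Thus a fair $q$ is a safe floor if no fair comparator can improve it by clipping.

Local search for such a $q$ could take on the order of $1/\delta$ steps, which is too many. We take only $I$ steps and average the iterates. The sum telescopes and leaves a remainder of size $\eta/I$. We charge this remainder to the fairness tolerance, so it costs no accuracy.

### 4.2 The Algorithm

Put $w_j=1-j\eta$ and
$$\lambda_{j,i}=1+\frac{2(j-1)}{I}+\frac{i}{I^2}.$$
For $1\le j\le J$ and $0\le i\le I$ we have $1\le\lambda_{j,i}\le1+\eta$. Also $\lambda_{j+1,0}=\lambda_{j,I}+1/I$.

> **Algorithm 2: Rising Floor.** Deploy $b_0=0$ for $\tau$ rounds and build $\mathcal C$. Set $c_0=c$ for each $c\in\mathcal C$. For each stage $j=1,\dots,J$:
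>
> 1. Set $q_{j,0}=b_{j-1}$.
> 2. For $i=1,\dots,I$:
>    - For each $c\in\mathcal C$, form the candidate $e^c_{j,i}=\mathrm{clip}(q_{j,i-1};\,c_{j-1}-w_j,\,c_{j-1})$.
>    - Deploy $b_{j-1}$ for $\lfloor\tau/(JI)\rfloor$ rounds. Sort the candidates by increasing empirical error on these rounds.
>    - Run Probe at scale $\lambda_{j,i}$ on the whole list, and abort if it fails. Then bisect on prefixes of the list to find a length $\ell$ at which Probe succeeded, such that either $\ell=1$ or Probe failed at length $\ell-1$.
>    - Let $q_{j,i}$ be the output at length $\ell$. Add $q_{j,i}/\lambda_{j,i}$ to the ledger.
> 3. Set
> $$b_j=\frac1I\sum_{i=1}^Iq_{j,i},\qquad c_j=c_{j-1}+\frac1I\sum_{i=1}^I\big(q_{j,i}-e^c_{j,i}\big)\quad\text{for each }c\in\mathcal C .$$
>
> Deploy $b_J$ in all remaining rounds. After an abort, deploy any policy.

The algorithm makes $O(JI\log(2|\mathcal C|))=\tilde O(1)$ calls to Probe, and its last stage ends by round $3\tau$.

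### 4.3 Analysis

**Lemma 4.2 (Windows).** For all $c$, $j$ and $i$, both $e^c_{j,i}$ and $q_{j,i}$ lie in $[b_{j-1},b_{j-1}+\eta]$. Moreover,
$$0\le b_{j-1}\le b_j\le c_j\le b_j+w_j\le1 .$$
In particular, $c_J=b_J$ for every $c\in\mathcal C$.

*Proof.* Initially $0=b_0\le c_0\le b_0+w_0=1$. By induction, $c_{j-1}\ge b_{j-1}$ and $c_{j-1}-w_j\le b_{j-1}+\eta$. So clipping to $[c_{j-1}-w_j,c_{j-1}]$ maps $[b_{j-1},b_{j-1}+\eta]$ into itself. Probe returns averages of candidates, so the first claim follows by induction on $i$.

It follows that $b_{j-1}\le b_j\le j\eta$. Finally, $c_j-b_j$ is the average of the functions $c_{j-1}-e^c_{j,i}$, each of which lies in $[0,w_j]$. ∎

**Lemma 4.3 (Inherited fairness).** Fix a pair $(x,x')$, a comparator $c\in\mathcal C$ and a number $\theta\ge\epsilon$. Suppose that on this pair $\nabla c\le\theta$, and $\nabla\phi\le\theta$ for every $\phi$ in the ledger at the start of step $(j,i)$. Then $\nabla e^c_{j,i}\le\lambda_{j,i-1}\theta$.

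*Proof.* By assumption, $\nabla q_{h,l}\le\lambda_{h,l}\theta$ for every completed step $(h,l)$. We show by induction on $h\le j$ that
$$\max\{\nabla b_{h-1},\nabla c_{h-1}\}\le\lambda_{h,0}\,\theta.\tag{3}$$
This is immediate for $h=1$. Assume it for some $h<j$. Averaging gives $\nabla b_h\le\lambda_{h,I}\theta$. Shifting the index of $q$ in the definition of $c_h$ and applying (2),
$$
\begin{aligned}
c_h&=\frac1I\sum_{l=1}^I\big(c_{h-1}+q_{h,l-1}-e^c_{h,l}\big)+\frac{q_{h,I}-q_{h,0}}I\\
&=\frac1I\sum_{l=1}^I\mathrm{clip}\big(c_{h-1};\,q_{h,l-1},\,q_{h,l-1}+w_h\big)+\frac{q_{h,I}-q_{h,0}}I .
\end{aligned}
$$
By (1), each clipped function has $\nabla\le\lambda_{h,I}\theta$. By Lemma 4.2, the remainder takes values in $[0,\eta/I]$. Since $\eta\le\theta$, we get $\nabla c_h\le(\lambda_{h,I}+1/I)\theta=\lambda_{h+1,0}\theta$. This proves (3).

Applying (1) once more, $\nabla e^c_{j,i}\le\max\{\nabla q_{j,i-1},\nabla c_{j-1}\}\le\lambda_{j,i-1}\theta$. ∎

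**Lemma 4.4 (Accuracy).** With probability $1-O(1/N)$, the algorithm does not abort and $\mathrm{err}(b_J)\le\mathrm{OPT}+\tilde O(1/\sqrt{k\tau})$.

*Proof.* The candidates of each step are fixed before their errors are estimated. So with probability $1-1/N$, all estimates are accurate to within $\xi=\tilde O(1/\sqrt{k\tau})$. Assume this, together with the event of Lemma 3.2.

Consider a new complaint against $q/\lambda_{j,i}$ in step $(j,i)$, with both endpoints outside $Z$. On the reported pair, let $\theta=\nabla q/\lambda_{j,i}$. Then $\theta>d+\alpha$, so $\theta>\epsilon$ and $\theta>\nabla c^*$. The complaint is new, so $\theta>\nabla\phi$ for every ledger entry. Lemma 4.3 gives
$$\nabla e^{c^*}_{j,i}\le\lambda_{j,i-1}\theta=\nabla q-\theta/I^2<\nabla q-\gamma .$$

By Lemma 3.3, Probe cannot fail on a prefix that contains $e^{c^*}_{j,i}$. Hence there is no abort, and this candidate has rank at least $\ell$. Since $q_{j,i}$ is an average of the first $\ell$ candidates,
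$$\mathrm{err}(q_{j,i})\le\mathrm{err}(e^{c^*}_{j,i})+2\xi .$$
As $\mathrm{err}$ is affine, the update rule gives $\mathrm{err}(c^*_j)\le\mathrm{err}(c^*_{j-1})+2\xi$. Summing over stages and using $c^*_J=b_J$ yields $\mathrm{err}(b_J)\le\mathrm{err}(c^*)+2J\xi$. ∎

*Proof of Theorem 4.1.* Exploration costs at most $3k\tau$, so the regret bound follows from Lemma 4.4.

For the exceptions, suppose there is no abort. Count the first $\tau$ rounds as part of stage $1$, and call the final rounds stage $J+1$. By Lemma 4.2 and $1\le\lambda_{j,i}\le1+\eta$, every policy deployed in stage $j+1$ lies in $[b_j-\eta,b_j+\eta]$.

Consider a grievance of $x'$ against an arrival $x$ from the same or an earlier round. Let $x$ arrive in stage $j+1$. The floors increase, so $x$ received at most $b_j(x)+\eta$ and $x'$ received at least $b_j(x')-\eta$. On this pair,
$$\nabla b_j>d+\alpha+\epsilon-2\eta\ge d+\alpha+\eta .$$
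This forces $j\ge1$ and $d+\alpha<1$. Hence $\nabla b_j>(1+\eta)(d+\alpha)$. Since $b_j$ is the average of the $q_{j,i}$, some ledger entry $q_{j,i}/\lambda_{j,i}$ has a violation on $(x,x')$.

Let $H_j$ relate two individuals if an entry added in stage $j$ has a violation on them, in either order. We have shown that every hindsight grievance is, for some $j$, an edge of $H_j$ between two individuals who both arrive *after* stage $j$. Conditioned on the history up to the end of that stage, $H_j$ is fixed and the later arrivals are i.i.d.

By Lemma 3.4, except with probability $1/N$, each $H_j$ satisfies the hypothesis of Lemma 3.1 with $\beta=2JI\ln N/L=\tilde O(1/\tau)$. The union of the $J$ vertex covers gives
$$\mathbb E\,\mathrm{Exc}_{\rm hind}\le J(32\beta T^2+4)+O(1)=\tilde O(T^2/\tau).\qquad∎$$

## 5 Lower Bounds

In this section $\alpha+\epsilon\le1/20$, and a guarantee must hold on all instances.

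**Theorem 5.1.** There is an absolute constant $\zeta>0$ with the following property. Let $\tau\le T/8$ be a positive integer, let $\min\{T,k\tau\}\ge1/\zeta$, and put $m_0=\min\{k\tau,T^2/\tau\}$. Each of the following guarantees is impossible for some class of at most five hypotheses, even when $d$ is a pseudometric:

- (a) $\mathrm{Regret}\le\zeta k\tau$ and $\mathbb E\,\mathrm{Exc}_{\rm hind}\le\zeta m_0$;
- (b) $\mathrm{Regret}\le\zeta N$ and $\mathbb E\,\mathrm{Exc}_{\rm all}\le\zeta m_0$;
- (c) $\mathrm{Regret}\le\zeta N$ and $\mathbb E\,\mathrm{Exc}_{\rm hind}\le\zeta m_0$, using proper policies.

**High-Level Proof Idea.** We hide similar pairs at density about $1/(\tau k^2)$. They are likely to escape $\tau$ audits, yet the whole population contains about $T^2/\tau$ of them. Before the learner can notice them, it has set $\Omega(k\tau)$ precedents. It must then discard those precedents, mistreat the hidden pairs, or give up accuracy. The proof is in Appendix A.

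**Lemma 5.2.** For $\delta\le1/128$, we have $M_{\rm all}(\delta)=\Omega(\min\{N,k+\delta^{-2}\})$.

*Proof.* Let $\mathcal X$ be one point, $d=0$ and $\mathcal F=\{0,1\}$. Let the labels have mean $\frac12+32\delta$ or $\frac12-32\delta$. Take $\tau=\min\{T,1+\lfloor a/(k\delta^2)\rfloor\}$ for a small constant $a$. By Pinsker's inequality, the two laws of the first $\tau$ policies are within total variation distance $1/4$.

Up to symmetry, therefore, under the larger mean there is probability at least $3/8$ that half of the first $k\tau$ decisions are at most $1/2$. Under that mean, the regret guarantee gives $\mathbb E\sum(1-p)\le N/64$, where the sum is over all decisions $p$. So with probability at least $7/8$, half of all decisions are at least $3/4$.

With probability at least $1/4$ both events occur. The grievance graph then contains a complete bipartite graph whose sides have size at least $k\tau/2$. ∎

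*Proof of Theorem 2.3.* For the upper bound on $M_{\rm all}$, apply Theorem 3.5 with
$$\tau=\min\Big\{\lfloor T/3\rfloor,\ \Big\lceil K'\Big(1+\frac T{\sqrt k}+\frac1{k\delta^2}\Big)\Big\rceil\Big\}$$
for a sufficiently large $K'=\tilde O(1)$. This gives regret at most $\delta N$ and $\tilde O(T\sqrt k+k+\delta^{-2})$ exceptions. If $\delta\ge N^{-1/3}$, then $\delta^{-2}\le N^{2/3}\le\max\{T\sqrt k,k\}$.

This learner is proper, so it also gives $M_{\rm hind}\le M^{\rm prop}_{\rm hind}=\tilde O(T\sqrt k)$ when $k\le T^2$. That condition holds whenever $\sqrt k\le1/\delta$. Theorem 4.1 with $\tau=\lfloor\delta T/6\rfloor$ gives $M_{\rm hind}=\tilde O(T/\delta)$. Its regret is at most $\delta N$ because $\delta\ge KN^{-1/3}$.

For the lower bound on $M_{\rm hind}$, apply Theorem 5.1(a) with $\tau=\lceil\max\{\delta T/\zeta,\,T/(16\sqrt k)\}\rceil$. This is admissible for small $\delta_0$ and large $K$, and it gives $m_0=\Omega(T\min\{1/\delta,\sqrt k\})$. Parts (b) and (c) with $\tau=\lceil T/(16\sqrt k)\rceil$ give $\Omega(T\sqrt k)$ when $k\le T^2$. Lemma 5.2 supplies the terms $k$ and $\delta^{-2}$, and $k$ dominates $T\sqrt k$ when $k>T^2$. ∎

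## 6 Conclusion and Future Directions

Audits of single batches can enforce individual fairness among almost everyone the learner ever serves, provided the batches are large. Three questions remain. First, our hindsight bounds are tight only for $\delta\gtrsim N^{-1/3}$. Second, Algorithm 2 searches over clipped mixtures, and we do not know whether a risk minimization oracle for $\mathcal F$ suffices to implement it. Third, we have not optimized the polynomial dependence on $1/\epsilon$, and the case of no slack is open.

## A Omitted Details from Section 5

We prove Theorem 5.1 by contradiction. Call an event *likely* if its probability tends to one as $\zeta\to0$, uniformly in the other parameters. Constants in $\Omega(\cdot)$ do not depend on $\zeta$. Note that $m_0\ge1/\zeta$. In all three parts, Markov's inequality makes it likely that the relevant number of exceptions is at most $\sqrt\zeta\,m_0$.

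### A.1 Hidden Families

Put $W=\max\{\tau k^2,N\}$, so that $N^2/W\ge m_0$. An individual consists of a *type* and an independent uniform tag in $[N^3]$. Each point of $\mathcal X$ is independently assigned a hidden *family*. The family is $0$ with probability $1/2$, and otherwise uniform in $[W]$. Distances depend only on types and families. The auditor reports the first violation in a fixed order of batch positions.

A guarantee for all instances also holds on average over the families. With probability at least $1-1/N$, no point arrives twice. We may therefore let each arrival draw a fresh family after its decision is fixed. This changes the expected loss and exceptions by at most $1$.

We will sort arrivals into a bounded number of disjoint groups, according to round, type and decision. Membership is fixed before the family is drawn. So each group can read its families from its own independent i.i.d. sequence, which we call a tape. We use three facts.

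**(F1)** The first $m$ entries of a tape contain at least $m/4$ zeros, except with probability $4/m$. This is Chebyshev's inequality.

**(F2)** For $m\le W$, the first $m$ entries of two tapes share at least $m^2/(32W)$ distinct nonzero values, except with probability $64W/m^2$. To see this, note that a given nonzero value appears on one tape with probability $1-(1-\frac1{2W})^m\ge m/(4W)$. The expected number of shared values is thus at least $m^2/(16W)$. The indicators of different values are nonpositively correlated, because $(1-\frac1W)^m\le(1-\frac1{2W})^{2m}$. So the variance is at most the mean, and Chebyshev's inequality applies.

**(F3)** Consider at most $\tau$ rounds, each selected before its batch is drawn. The probability that one of them contains two members of the same nonzero family is at most $\tau\binom k2/(4W)\le1/8$.

### A.2 Parts (a) and (b)

The type is $1$ with probability $1/20$ and $0$ otherwise. The label equals the type. Let $\mathcal F=\{0,f\}$, where $f$ outputs the type. We use two worlds, each with distances in $\{0,1\}$.

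- In world 0, two individuals are at distance $0$ exactly when they have the same type and family. Here $f$ is fair, so $\mathrm{OPT}=0$.
- World 1 additionally puts all members of the same nonzero family at distance $0$. Here $\mathrm{OPT}\le1/20$.

Both distances come from partitions, so they are pseudometrics. Call round $t$ *early* if $t\le\tau$, *middle* if $\tau<t\le T/2$, and *late* otherwise. Let $E$ be the event that at least $k\tau/40$ early arrivals of type 1 receive at least $0.85$.

**$E$ is likely in world 0.** It is likely that there are at least $k\tau/25$ early arrivals of type 1. If $E$ then fails, at least $k\tau/100$ of them receive less than $0.85$.

Under (a), this causes loss $\Omega(k\tau)$. The total loss is nonnegative and has mean at most $\zeta k\tau+1$, so Markov's inequality shows that $E$ is likely.

Under (b), Markov's inequality makes it likely that at least $N/40$ arrivals of type 1 receive at least $0.9$. By (F1), it is likely that this group and the group below $0.85$ would each contain $\Omega(k\tau)$ members of family $0$. These members form a complete bipartite graph of grievances, which contradicts $\mathrm{Exc}_{\rm all}\le\sqrt\zeta\,m_0$. Again $E$ is likely.

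**$E$ is costly in world 1.** By (F3), the early decisions agree in the two worlds with probability at least $7/8$. So $E$ has probability at least $3/4$ in world 1. With probability at least $1/2$, it occurs together with the following likely events:

- there are at least $N/100$ middle arrivals of type 1 and at least $0.47N$ late arrivals of type 0;
- the tapes used below satisfy (F1) and (F2);
- $\mathrm{Exc}_{\rm hind}\le\sqrt\zeta\,m_0$.

On this intersection, fewer than $N/200$ middle arrivals of type 1 receive less than $0.8$. Otherwise, by (F1), they and the early arrivals counted by $E$ would force $\Omega(k\tau)$ exceptions. So at least $N/200$ middle arrivals of type 1 receive at least $0.8$.

It follows that fewer than $N/200$ late arrivals of type 0 receive less than $0.75$. Otherwise (F2) would give $\Omega(N^2/W)=\Omega(m_0)$ disjoint hindsight grievances.

The loss on the intersection is therefore at least $0.75\cdot0.465N>N/3$. The regret is at least $N/6-N/20-1$, a contradiction. ∎

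### A.3 Part (c)

The type is uniform on $\{0,1,2,3,4,\mathsf A,\mathsf B\}$, and every label is $1$. Let $\mathcal F=\{0,f_1,f_2,f_3,f_4\}$. The hypothesis $f_i$ equals $1$ on the types in $\{1,2,3,4\}\setminus\{i\}$. In addition, $f_1$ and $f_2$ equal $1$ on $\mathsf A$, while $f_3$ and $f_4$ equal $1$ on $\mathsf B$. All other values are $0$.

For a proper policy $\pi$, let $\sigma=\pi(\mathsf A)+\pi(\mathsf B)\le1$. Then $\pi(0)=0$ and
$$\mathrm{err}(\pi)=1-\tfrac47\sigma,\qquad\pi(1)+\pi(2)=\sigma+\pi(\mathsf B),\qquad\pi(3)+\pi(4)=\sigma+\pi(\mathsf A).$$

We again use two worlds. In both, any two individuals of type $\mathsf A$ are at distance $0$, as are any two of type $\mathsf B$. In world $\mathsf A$, an individual of type 0 is at distance $1/2$ from individuals of type 1 or 2 in the same nonzero family. World $\mathsf B$ uses types 3 and 4 instead. All other distinct points are at distance $1$. Both distances are pseudometrics.

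The mixture $(f_1+f_2)/2$ is fair in world $\mathsf A$, and $(f_3+f_4)/2$ is fair in world $\mathsf B$. Hence in both worlds
$$\mathrm{Regret}=\tfrac{4k}7\,\mathbb E\sum_t(1-\sigma_t).$$
By Markov's inequality, it is likely that each third of the horizon contains at least $T/4$ rounds with $\sigma_t\ge0.95$.

**The learner sets the wrong precedents in one world.** Call a round *active* if $\sigma_t>1/2$. A complaint can occur only in an active round that contains two members of a nonzero family. Compare each world with a run in which the auditor is always silent. By (F3), the two runs agree through the $\tau$-th active round, except with probability $1/8$.

The silent run therefore has $\tau$ active rounds in its first third with probability at least $0.86$. Among the first $\tau$ of them, at least half have $\pi^t(\mathsf B)>1/4$, or at least half have $\pi^t(\mathsf A)>1/4$. By symmetry, assume the former happens with probability at least $0.43$. It then happens in world $\mathsf A$ with probability at least $0.3$.

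Policies are chosen before batches, so the types in rounds selected by their policies are i.i.d. and their counts concentrate. Intersect the event just described with the likely events for these counts, for the tapes and for the $\sigma_t$. The intersection has probability at least $1/4$. On it, $\Omega(k\tau)$ arrivals of type $\mathsf B$ in the first third receive more than $1/4$.

**These precedents force exceptions.** Suppose that at least $T/8$ rounds of the second third have $\pi^t(\mathsf B)<0.2$. Their $\Omega(N)$ arrivals of type $\mathsf B$ have grievances against all of these precedents. This forces $\Omega(k\tau)$ exceptions.

Otherwise, at least $T/8$ rounds of the second third have both $\sigma_t\ge0.95$ and $\pi^t(\mathsf B)\ge0.2$. In these rounds $\pi^t(1)+\pi^t(2)\ge1.15$. So $\Omega(N)$ arrivals of type 1 or 2 receive at least $0.575>\frac12+\alpha+\epsilon$. The last third contains $\Omega(N)$ arrivals of type 0, all of whom receive $0$. By (F2), there are $\Omega(N^2/W)$ disjoint hindsight grievances.

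In either case there are $\Omega(m_0)$ exceptions. Hence $\mathbb E\,\mathrm{Exc}_{\rm hind}=\Omega(m_0)$, which contradicts (c) for small $\zeta$. ∎
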